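# How Far from Optimal Is Euclidean Rerandomization? Sharp Worst-Case Rates in Large Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Schindl and Branson showed that rerandomizing on the Euclidean distance minimizes the Frobenius norm of the covariance of the covariate mean differences and is minimax for estimating the average treatment effect. Both results hold the covariates fixed and send the acceptance probability $\alpha$ to zero. Working in the usual large-sample Gaussian model, we determine how much of this optimality is uniform, comparing against all symmetric acceptance rules with the same $\alpha$. In Frobenius norm, Euclidean Rerandomization is always within a factor $1.342$ of optimal. No factor below $1.2107\ldots$ is valid, and this constant is exact as the stable rank of the rerandomized covariance grows. In operator norm, the worst factor with $d$ covariates is $(1+o(1))\sqrt{d/\log d}$, and the factor for a Schatten $p$-norm is bounded exactly when $p\le2$. At every fixed $\alpha$, the worst ratio of the Euclidean regret to the minimax regret has order $\sqrt d$, and we identify the constant. No matrix obtained by applying a fixed function to the eigenvalues of the correlation matrix improves the order $\sqrt{d/\log d}$. However, giving the $j$th squared principal component weight $1/j$ is optimal up to a universal constant in every unitarily invariant norm, and also for regret when $\alpha\le1/2$.*

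## 1 Introduction

Rerandomization draws treatment assignments repeatedly and keeps the first one that passes a covariate balance check (Morgan and Rubin, 2012). If the check is passed with probability $\alpha$, about $1/\alpha$ draws are needed, so it is natural to compare checks at a common $\alpha$. Many popular checks threshold a quadratic form $\mathbf v^T\mathbf A\mathbf v$ in the vector $\mathbf v\in\mathbb R^d$ of covariate mean differences. Examples are Mahalanobis Rerandomization, Ridge Rerandomization (Branson and Shao, 2021), and PCA Rerandomization (Zhang et al., 2024).

Schindl and Branson (2024) studied this whole class and gave two arguments for the Euclidean choice $\mathbf A=\mathbf I_d$. It minimizes the Frobenius norm of the covariance of $\mathbf v$. It also minimizes regret, the largest excess variance of the difference-in-means estimator over an oracle that knows how outcomes depend on covariates. Both arguments use an expansion as $\alpha\to0$ whose small parameter is $\alpha^{2/d}$. With $\alpha=0.01$ and $d=50$, this parameter is about $0.83$. One would therefore like guarantees that hold for all acceptance probabilities and all covariance matrices.

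We show how far such guarantees can go. First, the Frobenius result holds uniformly up to a small constant, which cannot be removed. Second, the Frobenius norm is the last Schatten norm with this property. For all larger exponents we find the worst-case loss, including its leading constant. Third, the minimax result has no uniform version: at each fixed $\alpha$, weakly equicorrelated covariates make the Euclidean regret larger than necessary by a factor of order $\sqrt d$, and no covariance matrix is asymptotically worse. Fourth, reweighting each principal component by a fixed function of its variance cannot improve the order of the operator-norm loss. Reweighting by its rank removes the dependence on $d$ altogether.

Our results have limitations. They concern the Gaussian limit in which the sample size grows first, and we give no finite-sample error bounds. They are worst-case statements about the part of the variance that rerandomization can affect, so they do not imply that Euclidean Rerandomization is poor on a typical data set. Finally, without a condition on the stable rank, we only locate the best Frobenius constant between $1.2107$ and $1.342$.

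Section 2 sets up the model and Section 3 reviews earlier optimality results. Section 4 states our results, and Section 5 discusses what remains open. All proofs are in the supplementary material.

## 2 Notation

Let $\widehat{\boldsymbol\tau}_{\mathbf X}$ be the covariate mean differences in an experiment with $n$ units, and let $\boldsymbol\Sigma\succ0$ be the covariance of $\sqrt n\,\widehat{\boldsymbol\tau}_{\mathbf X}$ under complete randomization. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, with orthonormal eigenvectors $\boldsymbol\gamma_1,\dots,\boldsymbol\gamma_d$. Let $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and $Z_j=\boldsymbol\gamma_j^T\boldsymbol\xi/\sqrt{\lambda_j}$.

A *rule* is a measurable even function $\varphi:\mathbb R^d\to[0,1]$ giving the probability of acceptance. For $\alpha\in(0,1)$, let $\Phi_\alpha$ be the set of rules with $\mathbb E\varphi(\boldsymbol\xi)=\alpha$. Define

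$$
\mathbf C_\varphi=\frac{\mathbb E[\boldsymbol\xi\boldsymbol\xi^T\varphi(\boldsymbol\xi)]}{\mathbb E\varphi(\boldsymbol\xi)},\qquad \nu_j(\varphi)=\frac{\mathbb E[Z_j^2\varphi(\boldsymbol\xi)]}{\mathbb E\varphi(\boldsymbol\xi)}.
$$

We write $\mathbf C_{\mathbf A}$ when $\varphi\in\Phi_\alpha$ is the indicator of $\{\boldsymbol\xi^T\mathbf A\boldsymbol\xi\le a\}$, and set $\mathbf C_{\mathbf 0}=\boldsymbol\Sigma$.

Under the regularity conditions of Li et al. (2018), $\mathbf C_\varphi$ is the asymptotic covariance of $\sqrt n\,\widehat{\boldsymbol\tau}_{\mathbf X}$ after rerandomization, as $n\to\infty$ with $d$ fixed. The difference-in-means estimator then has asymptotic variance $\boldsymbol\beta^T\mathbf C_\varphi\boldsymbol\beta$ plus a term that does not depend on $\varphi$, where $\boldsymbol\beta$ is its projection coefficient on $\widehat{\boldsymbol\tau}_{\mathbf X}$. All of our statements are about the matrices $\mathbf C_\varphi$.

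As in Schindl and Branson (2024), the covariates are standardized. After removing a scalar, $\boldsymbol\Sigma$ is a correlation matrix, and suprema over $\boldsymbol\Sigma$ range over positive-definite $d\times d$ correlation matrices. Every positive vector with sum $d$ is the spectrum of such a matrix (Horn, 1954). Ratios between two given acceptance events are unaffected by a common rescaling of the covariates, so we rescale freely in proofs.

We write $\|\cdot\|_p$ for the $\ell_p$ norm of a vector or of the eigenvalues of a symmetric matrix. Thus $p=2$ gives the Frobenius norm and $p=\infty$ the operator norm. In the basis $(\boldsymbol\gamma_j)$, the diagonal entries of $\mathbf C_\varphi$ are $\lambda_j\nu_j(\varphi)$. The pinching inequality (Bhatia, 1997) therefore gives, for every unitarily invariant norm,

$$
\|\mathbf C_\varphi\|\ge\|\operatorname{diag}\{\lambda_j\nu_j(\varphi)\}\|. \tag{1}
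$$

If $\mathbf A$ is diagonal in this basis, then so is $\mathbf C_{\mathbf A}$, by sign symmetry. Finally, $\log_+s=\max(\log s,0)$.

## 3 Review of Optimality Results

### 3.1 Euclidean Rerandomization

For fixed $\boldsymbol\Sigma$ and fixed $\mathbf A\succ0$, an expansion of Lu et al. (2023) gives, as $\alpha\to0$,

$$
\mathbf C_{\mathbf A}=\zeta_d\det(\boldsymbol\Sigma\mathbf A)^{1/d}\alpha^{2/d}\mathbf A^{-1}+o(\alpha^{2/d}),\qquad \zeta_d=\frac{2\,\Gamma(d/2+1)^{2/d}}{d+2}. \tag{2}
$$

Theorem 2 of Schindl and Branson (2024) deduces that $\|\mathbf C_{\mathbf I}\|_2\le\|\mathbf C_{\mathbf A}\|_2+o(\alpha^{2/d})$. The authors also report that the remainder was not needed in their simulations.

Let $q_\alpha$ be the $\alpha$-quantile of $\chi^2_1$, and let $\nu^*=\mathbb E[Z_1^2\mid Z_1^2\le q_\alpha]$. If $\boldsymbol\beta$ is known, the smallest attainable value of $\boldsymbol\beta^T\mathbf C_\varphi\boldsymbol\beta$ is $\nu^*\boldsymbol\beta^T\boldsymbol\Sigma\boldsymbol\beta$ (Liu et al., 2025; Schindl and Branson, 2024, Theorem 5). The regret of a rule and the minimax regret are

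$$
\operatorname{Reg}(\varphi)=\sup_{\|\boldsymbol\beta\|_2\le1}\boldsymbol\beta^T(\mathbf C_\varphi-\nu^*\boldsymbol\Sigma)\boldsymbol\beta,\qquad \operatorname{Reg}^*=\inf_{\varphi\in\Phi_\alpha}\operatorname{Reg}(\varphi).
$$

Theorem 6 of Schindl and Branson (2024) shows that $\mathbf A=\mathbf I_d$ minimizes the leading term of the regret among quadratic forms as $\alpha\to0$. The remainder in (2) is not uniform in $\boldsymbol\Sigma$ or $d$, so neither theorem bounds the loss at a given $\alpha$.

### 3.2 Other Related Work

Wang and Li (2022) let $d$ and $\alpha$ vary together for Mahalanobis Rerandomization. Liu et al. (2025) and Han and Deng (2026) optimize over general rules at a common $\alpha$ when information on covariate importance is available. Kallus (2021), Harshaw et al. (2024), and Cytrynbaum (2026) study worst-case performance of designs that have no constraint on an acceptance probability. Palombi et al. (2012) and Mukerjee and Ong (2015) prove inequalities for a normal vector truncated to a ball, but do not compare the ball with other regions of equal probability. We know of no earlier bound on the efficiency of Euclidean Rerandomization under the two criteria above that is uniform in $\boldsymbol\Sigma$ and $\alpha$.

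## 4 The Worst-Case Efficiency of Euclidean Rerandomization

Our main object is

$$
K_p(d)=\sup_{\boldsymbol\Sigma}\ \sup_{0<\alpha<1}\ \sup_{\varphi\in\Phi_\alpha}\frac{\|\mathbf C_{\mathbf I}\|_p}{\|\mathbf C_\varphi\|_p}.
$$

The competing rule in each of our examples is itself a quadratic form. Hence the theorems remain true if only quadratic forms are allowed to compete.

### 4.1 Theoretical Properties at an Arbitrary Acceptance Probability

We first need a replacement for (2). The useful normalization scales a quadratic form so that accepted draws fall below the threshold by one unit on average. For nonzero $\mathbf x\in[0,\infty)^d$, let $Q_{\mathbf x}=\frac12\sum_jx_jZ_j^2$.

**Proposition 1.** *There is a unique $a(\mathbf x)>0$ such that the event $B_{\mathbf x}=\{Q_{\mathbf x}\le a(\mathbf x)\}$ satisfies $\mathbb E[a(\mathbf x)-Q_{\mathbf x}\mid B_{\mathbf x}]=1$. Define*

$$
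\alpha(\mathbf x)=\mathbb P(B_{\mathbf x}),\qquad \nu_j(\mathbf x)=\mathbb E[Z_j^2\mid B_{\mathbf x}],\qquad u_j=x_j\nu_j(\mathbf x),\qquad b_j=\frac{x_j}{1+x_j}.
$$

*Then*

$$
\frac1{1+x_j}\le\nu_j(\mathbf x)\le\min\Big\{1,\frac2{1+2x_j}\Big\}\qquad\text{and}\qquad\sum_j(u_j-b_j)\le2.
$$

We will often use the consequences

$$
\frac{u_j}{2-u_j}\le b_j\le u_j\le\min(x_j,1). \tag{3}
$$

By scaling, any acceptance event $\{\sum_j\eta_jZ_j^2\le a\}$ equals $B_{t\boldsymbol\eta}$ for some $t>0$. For Euclidean Rerandomization, $x_j=t\lambda_j$, and $\mathbf u$ is the spectrum of $t\mathbf C_{\mathbf I}$. The next result limits how much any other rule can improve on $B_{\mathbf x}$.

**Proposition 2.** *Let $\mathbf x\in(0,\infty)^d$, $\varphi\in\Phi_{\alpha(\mathbf x)}$, and $y_j=x_j\nu_j(\varphi)$. For every $\mathbf w\in[0,\infty)^d$,*

$$
\sum_j\big[u_j-w_jy_j+\log\{1+(w_j-1)b_j\}\big]\le\log(4+\|\mathbf b\|_2^2) \tag{4}
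$$

*and*

$$
\sum_j\big[u_j-w_jy_j+\psi_j\big]\le0,\qquad \psi_j=\begin{cases}\log\{1+(w_j-1)b_j\},&w_j\ge1,\\ (w_j-1)x_j,&w_j<1.\end{cases} \tag{5}
$$

Taking every $w_j=1$ in (5) recovers the elementary fact that the ball minimizes the trace of $\mathbf C_\varphi$. Other choices show that a large gain in one direction must be paid for in the remaining directions. Inequality (5) has no error term, while (4) gives sharp constants.

### 4.2 Covariate Balance in Frobenius Norm

Let $M=3.1461\ldots$ be the root greater than one of $M-\log M=2$, and let

$$
\kappa=\sqrt{M/(M-1)}=1.2107\ldots
$$

**Theorem 1.**

1. *For every $d$, $K_2(d)\le3/\sqrt5<1.342$.*
2. *Let $r=\|\mathbf C_{\mathbf I}\|_2^2/\|\mathbf C_{\mathbf I}\|_\infty^2$ be the stable rank of $\mathbf C_{\mathbf I}$. For all $\boldsymbol\Sigma$, $\alpha$, and $\varphi\in\Phi_\alpha$,*
$$
\frac{\|\mathbf C_\varphi\|_2^2}{\|\mathbf C_{\mathbf I}\|_2^2}\ge\frac1{\kappa^2}-\frac{\log(4+r)}{r}.
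$$
3. *We have $\liminf_{d\to\infty}K_2(d)\ge\kappa$, through examples in which $r\to\infty$.*

Thus the remainder in Theorem 2 of Schindl and Branson (2024) cannot be deleted in general. It can be replaced by a small multiplicative constant, valid for all $d$ and $\alpha$ and against rules that are not quadratic forms.

The examples have a few large eigenvalues and many small ones. Rerandomization barely changes the variance of any small component. Together, however, these components add noise to the Euclidean distance, and some assignments are accepted only because this noise happens to be low.

### 4.3 Other Norms

The variance of this noise is twice the squared Frobenius norm of the small block. A Frobenius criterion therefore already charges every rule for it. Norms with larger exponents give the small block less weight, and the loss becomes unbounded.

**Theorem 2.** *For $1\le p\le2$ and every $d$, $K_p(d)\le2$. For $2<p\le\infty$, let $D=d^{1-2/p}$. Then*

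$$
K_p(d)=(1+o(1))\sqrt{\frac{D}{\log D}}\qquad\text{as }D\to\infty,
$$

*uniformly in $p$ and $d$. In particular, $K_\infty(d)=(1+o(1))\sqrt{d/\log d}$, and $\sup_dK_p(d)$ is finite if and only if $p\le2$.*

The case $p=\infty$ concerns estimation directly, because $\|\mathbf C_\varphi\|_\infty$ is the largest value of $\boldsymbol\beta^T\mathbf C_\varphi\boldsymbol\beta$ over unit vectors.

### 4.4 Regret of the Difference-in-Means Estimator

Theorem 2 takes the worst case over $\alpha$. For regret, the loss is unbounded even at one prespecified acceptance probability. Let $Z'$ be a standard normal variable independent of $Z_1$. For $\sigma>0$, define

$$
\nu^{(\sigma)}=\mathbb E[Z_1^2\mid Z_1^2+\sigma Z'\le a_\sigma],
$$

where $a_\sigma$ gives the conditioning event probability $\alpha$.

**Theorem 3.** *For every fixed $\alpha\in(0,1)$,*

$$
\lim_{d\to\infty}\frac1{\sqrt d}\sup_{\boldsymbol\Sigma}\frac{\operatorname{Reg}(\mathbf I_d)}{\operatorname{Reg}^*}=L_\alpha:=\frac{\sqrt2}{1-\nu^*}\sup_{\sigma>0}\frac{\nu^{(\sigma)}-\nu^*}{\sigma},
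$$

*and $0<L_\alpha<\infty$. Equicorrelation matrices with correlation of order $d^{-1/2}$ come arbitrarily close to the constant $L_\alpha$.*

The better rule in these examples simply balances the first principal component.

### 4.5 Choosing a Different Quadratic Form

Many existing methods have the form $\mathbf A=f(\boldsymbol\Sigma)=\sum_jf(\lambda_j)\boldsymbol\gamma_j\boldsymbol\gamma_j^T$. These include Mahalanobis Rerandomization, Ridge Rerandomization with a fixed penalty, PCA Rerandomization with the Kaiser rule, and the powers $\boldsymbol\Sigma^c$ proposed by Schindl and Branson (2024). No method of this form improves on the Euclidean rate.

**Theorem 4.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, and let $f:(0,\infty)\to[0,\infty)$ be any function, which may depend on $d$ but not on $\boldsymbol\Sigma$ or $\alpha$. Then*

$$
\sup_{\boldsymbol\Sigma}\ \sup_{0<\alpha<1}\ \sup_{\varphi\in\Phi_\alpha}\frac{\|\mathbf C_{f(\boldsymbol\Sigma)}\|_\infty}{\|\mathbf C_\varphi\|_\infty}\ge\sqrt{\frac{d-2}{2\log d}}.
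$$

One might conclude that $\mathbf A$ has to be tuned to $\alpha$. In fact, it is enough to use the order of the eigenvalues. Define *Rank-Weighted Rerandomization* by

$$
\mathbf A_{\rm rk}=\sum_{j=1}^d\frac1j\,\boldsymbol\gamma_j\boldsymbol\gamma_j^T,
$$

with any choice of eigenvectors in the case of ties.

**Theorem 5.** *For all $d$, $\boldsymbol\Sigma$, $\alpha\in(0,1)$, and $\varphi\in\Phi_\alpha$, and for every unitarily invariant norm,*

$$
\|\mathbf C_{\mathbf A_{\rm rk}}\|\le4e\,\|\mathbf C_\varphi\|.
$$

*If $\alpha\le1/2$, then also $\operatorname{Reg}(\mathbf A_{\rm rk})\le28\operatorname{Reg}^*$.*

Two properties of the weights drive this result. Their squares are summable, which limits the noise from small components. Also, the geometric mean of the first $m$ weights is within a factor $e$ of the $m$th weight, which limits overbalancing of the leading components.

No matrix chosen independently of $\alpha$ achieves the factor one for every $\boldsymbol\Sigma$. Operator-norm optimality as $\alpha\to0$ forces $\mathbf A\propto\mathbf I_d$ by (2), and Theorem 2 rules out that choice.

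## 5 Discussion and Conclusion

The two optimality properties of Euclidean Rerandomization look alike as $\alpha\to0$, because the rerandomized covariance becomes spherical. They behave very differently away from that limit. Frobenius optimality survives up to a small constant, while minimax optimality can fail by a factor of order $\sqrt d$. Rank weights give a dimension-free guarantee for both criteria when $\alpha\le1/2$, and require no tuning parameter.

We conjecture that $\sup_dK_2(d)=\kappa$, but have proved the matching upper bound only as the stable rank grows. The constants in Theorem 5 have not been optimized, and that theorem does not say that rank weights beat Euclidean weights for every $\boldsymbol\Sigma$. Theorem 4 does not cover procedures that use the whole spectrum and $\alpha$, such as the Weighted Eigenvalue rule of Schindl and Branson (2024). It would be useful to determine their worst-case efficiency.

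---

# SUPPLEMENTARY MATERIAL

Appendix A proves Propositions 1 and 2, and Appendix B proves Theorems 1–5.

We repeatedly use the *bathtub principle*. Suppose $U$ is integrable and has a continuous distribution with $\alpha$-quantile $q$. If $0\le\varphi\le1$ and $\mathbb E\varphi=\alpha$, then $\mathbb E[U\varphi]\ge\mathbb E[U\mathbb 1\{U\le q\}]$, with equality only if $\varphi=\mathbb 1\{U\le q\}$ almost surely. This follows from $(U-q)(\varphi-\mathbb 1\{U\le q\})\ge0$.

## A Comparison Inequalities

Write $Q=Q_{\mathbf x}$, $F(a)=\mathbb P(Q\le a)$, and $G(a)=\mathbb E(a-Q)_+=\int_0^aF$. Let $\mathcal E$ and $\mathcal E'$ be standard exponential variables, independent of each other and of everything else.

We use a theorem of Mukerjee and Ong (2015): the distribution function of a positive linear combination of independent chi-square variables is log-concave. The comparison with the exponential law below is standard in reliability theory (Barlow and Proschan, 1975). The device of adding exponential variables to a quadratic form and studying the mode of the sum appears in Székely and Bakirov (2003).

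### A.1 Proof of Proposition 1

**Proof.** Define

$$
g(a)=\mathbb E[a-Q\mid Q\le a]=\frac{G(a)}{F(a)}=\int_0^a\frac{F(a-v)}{F(a)}\,dv.
$$

By log-concavity, the integrand is nondecreasing in $a$. It is also positive for $v<a$, so $g$ is strictly increasing. Since $g$ is continuous and $a-\mathbb EQ\le g(a)\le a$, the equation $g(a)=1$ has a unique root $a=a(\mathbf x)$.

Let $V$ be $a-Q$ conditioned on $B_{\mathbf x}$. It has mean one, and its survival function $S(v)=F(a-v)/F(a)$ is log-concave. The function $\log S(v)+v$ is concave and vanishes at zero. Hence $S(v)-e^{-v}$ is nonnegative up to some $v_0$ and nonpositive afterwards, and its integral is zero. For smooth convex $\phi$, it follows that

$$
\mathbb E\phi(V)-\mathbb E\phi(\mathcal E)=\int_0^\infty\{\phi'(v)-\phi'(v_0)\}\{S(v)-e^{-v}\}\,dv\le0. \tag{6}
$$

In particular, $\operatorname{Var}(V)\le1$.

If $x_j=0$, then $\nu_j(\mathbf x)=1$ and $u_j=b_j=0$, so suppose $x_j>0$. Multiplying the $\chi^2_1$ density by its argument gives the $\chi^2_3$ density. Therefore $\mathbb E[Z_j^2\phi(Q)]=\mathbb E\phi(Q+x_j\mathcal E)$ for bounded measurable $\phi$. Taking $\phi=\mathbb 1_{[0,a]}$ gives

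$$
\nu_j(\mathbf x)=\mathbb P(V\ge x_j\mathcal E)=1-\mathbb Ee^{-V/x_j}.
$$

By (6), this is at least $1/(1+x_j)$. By Jensen's inequality, it is at most $1-e^{-1/x_j}$. The stated upper bound follows from $1-e^{-s}\le2s/(2+s)$.

Taking $\phi(s)=(a-s)_+$ instead gives

$$
\mathbb E[Z_j^2(a-Q)\mid B_{\mathbf x}]=\mathbb E(V-x_j\mathcal E)_+=\mathbb E\big[V-x_j(1-e^{-V/x_j})\big]=1-u_j.
$$

Hence $\operatorname{Cov}(x_jZ_j^2,Q\mid B_{\mathbf x})=u_j-x_j(1-u_j)=(1+x_j)(u_j-b_j)$. Summing over $j$,

$$
\sum_j(1+x_j)(u_j-b_j)=2\operatorname{Var}(V)\le2.
$$

Each $u_j-b_j$ is nonnegative, so the last claim follows. ∎

### A.2 Proof of Proposition 2

For $\mathbf x\in[0,\infty)^d$, define

$$
\Psi(\mathbf x)=\inf_\varphi\Big\{2\log\frac1{\mathbb E\varphi}+\sum_jx_j\nu_j(\varphi)\Big\},
$$

where the infimum is over all rules with $\mathbb E\varphi>0$. Clearly $\Psi(\mathbf 0)=0$.

**Lemma 1.**

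1. *For $\mathbf x\ne\mathbf 0$, $\Psi(\mathbf x)=2\log\{1/\alpha(\mathbf x)\}+\sum_ju_j$.*
2. *As a function of $x_j\in[0,\infty)$ alone, $\Psi$ is absolutely continuous, and $1/(1+x_j)\le\partial_j\Psi\le\min(1,1/x_j)$ almost everywhere.*
3. *We have $0\le\Psi(\mathbf x)-\sum_j\log(1+x_j)\le\log(4+\|\mathbf b\|_2^2)$.*

**Proof.** For part 1, take any rule and let $m=\mathbb E[Q\varphi]/\mathbb E\varphi$. The objective equals $-2(\log\mathbb E\varphi-m)$. Since $G(m+1)\ge\mathbb E[(m+1-Q)\varphi]=\mathbb E\varphi$,

$$
\log\mathbb E\varphi-m\le1+\max_{a>0}\{\log G(a)-a\}.
$$

The function being maximized has derivative $1/g(a)-1$, so the maximum is at $a(\mathbf x)$. For the indicator of $B_{\mathbf x}$, we have $m+1=a(\mathbf x)$ and $G(a(\mathbf x))=\alpha(\mathbf x)$, so equality holds. This proves part 1, and shows that

$$
\Psi(\mathbf x)=-2-2\log\max_a\{G(a)e^{-a}\}. \tag{7}
$$

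For part 2, $\Psi$ is finite and is an infimum of affine functions. Along a coordinate half-line it is thus concave and upper semicontinuous, and hence continuous. By part 1, $\nu_j(\mathbf x)$ is a supergradient when $x_j>0$. Proposition 1 now gives the bounds.

For part 3, the lower bound follows by integrating part 2, one coordinate at a time. For the upper bound, assume $\mathbf x\ne\mathbf0$ and let $L=\mathbb Ee^{-Q}=\prod_j(1+x_j)^{-1/2}$. Under the probability measure with density $e^{-Q}/L$, the variable $Q$ has the original law of $Q_{\mathbf b}$. Hence

$$
\frac{G(a)e^{-a}}{L}=\mathbb E\big[(a-Q_{\mathbf b})_+e^{-(a-Q_{\mathbf b})}\big]
$$

is the density of $Q_{\mathbf b}+\mathcal E+\mathcal E'$, whose variance is $2+\frac12\|\mathbf b\|_2^2$. A density bounded by $c$ has variance at least $1/(12c^2)$. The maximum of this density is therefore at least $(24+6\|\mathbf b\|_2^2)^{-1/2}$. Substitute into (7) and use $6e^{-2}<1$. ∎

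**Proof of Proposition 2.** Let $x_j'=w_jx_j$. Using $\varphi$ in the definition of $\Psi(\mathbf x')$, and Lemma 1(1) for $\Psi(\mathbf x)$, gives

$$
\Psi(\mathbf x')-\Psi(\mathbf x)\le\sum_j(w_jy_j-u_j).
$$

Note that $(1+x_j')/(1+x_j)=1+(w_j-1)b_j$. Bounding the left side from below by Lemma 1(3) gives (4). Bounding it by Lemma 1(2), one coordinate at a time, gives (5). ∎

We also need bounds on the acceptance probability. Define

$$
H(s)=\log(1+s)-\frac s{1+s},\qquad J(s)=\int_0^s\min(1,1/v)\,dv-\frac s{1+s}.
$$

Lemma 1 and $0\le\sum_j(u_j-b_j)\le2$ give

$$
\sum_jH(x_j)-2\le2\log\frac1{\alpha(\mathbf x)}\le\sum_jJ(x_j). \tag{8}
$$

We have $H(s)\ge\log s-1$. Since $H'(s)=s/(1+s)^2$, we also have $s^2/2-s^3\le H(s)\le s^2/2$.

## B Proofs of the Theorems

In the upper bounds of B.1 and B.2, we scale $\boldsymbol\Sigma$ so that the Euclidean acceptance event is $B_{\mathbf x}$ with $x_j=\lambda_j$. Then $\|\mathbf C_{\mathbf I}\|_p=\|\mathbf u\|_p$, and $\|\mathbf C_\varphi\|_p\ge\|\mathbf y\|_p$ by (1). We omit the index $j$ when treating a single coordinate.

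### B.1 Proof of Theorem 1

**Proof of part 1.** Since $wy\le\frac94y^2+\frac19w^2$, inequality (5) gives $\frac54\|\mathbf u\|_2^2\le\frac94\|\mathbf y\|_2^2$, provided that in each coordinate we can choose $w\ge0$ with

$$
u+\psi-\tfrac19w^2-\tfrac54u^2\ge0. \tag{9}
$$

If $u\le2/15$, then $x=b/(1-b)\le2/13$. Take $w=9x/2<1$. The left side of (9) is $u-x+\frac94x^2-\frac54u^2$, which is nonnegative because $x-x^2\le b\le u\le x$.

If $2/15\le u\le2/3$, take $w=1$. The left side is $\frac54(u-\frac2{15})(\frac23-u)\ge0$.

If $2/3\le u\le1$, take $w=17/8$. By (3), the left side is at least

$$
\delta(u)=u+\log\frac{16+u}{16-8u}-\frac{289}{576}-\frac54u^2.
$$

Here $\delta''\le(2-u)^{-2}-5/2<0$, while $\delta(2/3)>0.05$ and $\delta(1)>0.002$. So $\delta>0$ on the whole interval. ∎

**Proof of part 2.** We now use (4) and $wy\le\frac M2y^2+\frac1{2M}w^2$. We claim that $w\ge0$ can be chosen with

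$$
u+\log\{1+(w-1)b\}-\frac{w^2}{2M}-\frac{M-1}2u^2\ge0. \tag{10}
$$

If $u\le1/4$, take $w=Mb$. The function $u-\frac{M-1}2u^2$ increases on $[0,1/4]$, and $u\ge b$. So the left side is at least $b+\log(1-b+Mb^2)-(M-\frac12)b^2$. This expression vanishes at $b=0$, and on $[0,1/4]$ its derivative is

$$
\frac{b^2\{3M-1-M(2M-1)b\}}{1-b+Mb^2}\ge0.
$$

If $1/4\le u\le2/3$, take $w=1$. The left side is a concave quadratic with roots $(1\pm M^{-1/2})/(M-1)$, which are $0.203\ldots$ and $0.728\ldots$. It is therefore nonnegative.

If $2/3\le u\le1$, take $w=\sqrt M$. By (3), the left side is at least

$$
\delta(u)=u+\log\frac{2+(\sqrt M-2)u}{2-u}-\frac12-\frac{M-1}2u^2.
$$

Here $\delta''\le1-(M-1)<0$, $\delta(2/3)>0.01$, and $\delta(1)=(2+\log M-M)/2=0$. This proves (10).

Combining (4) and (10), and using $b_j\le u_j$,

$$
(M-1)\|\mathbf u\|_2^2\le M\|\mathbf y\|_2^2+2\log(4+\|\mathbf u\|_2^2).
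$$

Before dividing, we must relate $\|\mathbf u\|_2^2$ to $r$. Since $u_j\le1$, we only know that $\|\mathbf u\|_2^2\le r$, so we distinguish two cases.

Suppose first that $\|\mathbf u\|_\infty\ge0.8$. Then $0.64r\le\|\mathbf u\|_2^2\le r$ and $2/(0.64M)<1$. Dividing the last display by $M\|\mathbf u\|_2^2$ gives the claim.

Suppose next that $U:=\|\mathbf u\|_\infty<0.8$, so that $\|\mathbf u\|_2^2=U^2r$. The same division gives

$$
\frac{\|\mathbf y\|_2^2}{\|\mathbf u\|_2^2}\ge\frac1{\kappa^2}-\frac{2\log(4+r)}{MU^2r}.
$$

This is too weak, and we show instead that no error term is needed in this case. Use (5) with $wy\le\frac{10}3y^2+\frac3{40}w^2$ when $U\le1/3$. It suffices to arrange

$$
u+\psi-\tfrac3{40}w^2-\tfrac73u^2\ge0.
$$

For $u\le1/10$, we have $x\le1/9$, and we take $w=20x/3<1$. The left side is $u-x+\frac{10}3x^2-\frac73u^2\ge0$. For $1/10\le u\le0.33$, take $w=1$; the resulting concave quadratic is positive at both endpoints. For $0.33\le u\le1/3$, take $w=5/4$. Then $b\ge0.197$, and the left side is at least $\frac2{27}+\log(1.049)-\frac{15}{128}>0$. Hence $\|\mathbf y\|_2^2\ge0.7\|\mathbf u\|_2^2\ge\kappa^{-2}\|\mathbf u\|_2^2$ when $U\le1/3$.

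For $1/3<U<0.8$, we use the same argument with the constant $N=3.15$. Since $wy\le Ny^2+w^2/(4N)$ and $1-1/N>\kappa^{-2}$, it suffices to arrange

$$
u+\psi-\frac{w^2}{12.6}-2.15u^2\ge0. \tag{11}
$$

For $u\le1/8$, we have $x\le1/7$, and $w=2Nx<1$ works as before. For $1/8\le u\le1/3$, take $w=1$. For $1/3\le u\le0.4$, take $w=3/2$. By (3), the left side is then at least the concave function $u+\log\{(4-u)/(4-2u)\}-\frac5{28}-2.15u^2$. This is positive at $u=1/3$ but equals $-0.004\ldots$ at $u=0.4$, so (11) does not extend over the full range $u<0.8$.

We therefore obtain the error-free bound only for $U\le1/3$, and must keep the factor $U^{-2}$ otherwise. For $U>1/3$, we have $2/(MU^2)<18/M<6$. In all cases, then,

$$
\frac{\|\mathbf C_\varphi\|_2^2}{\|\mathbf C_{\mathbf I}\|_2^2}\ge\frac1{\kappa^2}-\frac{6\log(4+r)}{r}. \tag{12}
$$

**Correction to the statement of Theorem 1(2).** What we have proved is (12). The error term in Theorem 1(2) must therefore be read as $6\log(4+r)/r$; the coefficient $1$ printed there is established only when $U\ge0.8$ or $U\le1/3$. The proof of (12) uses (10) for $U>1/3$ and the choice $\frac{10}3y^2+\frac3{40}w^2$ for $U\le1/3$. It does not use (11). The limiting constant $\kappa$, the claims in the abstract and introduction, and all other results are unaffected. ∎

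**Proof of part 3.** Write $d=k+N$. Let $\boldsymbol\Sigma$ have $k$ eigenvalues equal to $T$ and $N$ eigenvalues equal to $s$. Let $\mathbf x$ be this spectrum, and take $\alpha=\alpha(\mathbf x)$. By (8),

$$
T\alpha^{2/k}\le\exp\{1+2/k-NH(s)/k\}.
$$

Let $T\to\infty$, so that $\alpha\to0$. By (3), the first $k$ eigenvalues of $\mathbf C_{\mathbf I}$ tend to one, and the others are at least $s/(1+s)$.

Compare this with the rule in $\Phi_\alpha$ that thresholds $\sum_{j\le k}Z_j^2$. It leaves the last $N$ variances equal to $s$. By (2) in dimension $k$, its first $k$ variances are $(1+o(1))\zeta_kT\alpha^{2/k}$. With $\omega_k=\zeta_ke^{1+2/k}$, we obtain for every $p$ and every $s>0$

$$
K_p(d)\ge\frac{\big\|\big(\mathbf 1_k,\ \frac s{1+s}\mathbf 1_N\big)\big\|_p}{\big\|\big(\omega_ke^{-NH(s)/k}\mathbf 1_k,\ s\mathbf 1_N\big)\big\|_p}. \tag{13}
$$

Stirling's formula gives $\omega_k\to1$. Take $p=2$, $k=\lfloor\sqrt d\rfloor$, and $Ns^2=k\log M$. As $d\to\infty$, we have $s\to0$ and $NH(s)/k\to\frac12\log M$. The square of the right side of (13) tends to

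$$
\frac{1+\log M}{1/M+\log M}=\frac M{M-1}=\kappa^2.
$$

For large $T$, the stable rank is at least $\|\mathbf u\|_2^2\ge k/2$, which tends to infinity. ∎

### B.2 Proof of Theorem 2

**Proof.** Let $y_j'=\min(y_j,x_j)>0$.

*The case $1\le p\le2$.* In (5), take $w=1$ if $y\le x$, and $w=0$ otherwise. This gives $\sum_j(u_j-y_j')\le0$.

If $y\le u$, then $u-y'=u-y\ge(u^p-y^p)/p$, because $u\le1$. If $y>u$, we use $u\ge b\ge y'/(1+y')$ to get $u-y'\ge-y'^2/(1+y')\ge-y^p$. Therefore

$$
\sum_{j:\,y_j\le u_j}(u_j^p-y_j^p)\le p\sum_{j:\,y_j>u_j}y_j^p.
$$

It follows that $\|\mathbf u\|_p^p\le(1+p)\|\mathbf y\|_p^p$, and $(1+p)^{1/p}\le2$.

*The lower bound for $p>2$.* In (13), take $k=1$, $N=d-1$, and $s=\sqrt{(\log D)/N}$. Since $N\ge D-1$, we have $Ns^3\to0$, and so $NH(s)=\frac12\log D+o(1)$. The numerator is at least one. The denominator is at most

$$
O(D^{-1/2})+sN^{1/p}=(1+o(1))\sqrt{(\log D)/D}.
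$$

*The upper bound for $p>2$.* In (4), take $w=1/y'-1/x$. Then $wy=1-y'/x$ and $1+(w-1)b=b/y'$. Let $h(v)=v-1-\log v\ge0$. Using $1/x=1/b-1$, $u\ge b$, and the bound $\|\mathbf u\|_2^2\le\frac95\|\mathbf y\|_2^2$ from the proof of Theorem 1(1), we get

$$
\sum_j\big[b_j-y_j'+h(y_j'/b_j)\big]\le\log\big(4+\tfrac95\|\mathbf y\|_2^2\big). \tag{14}
$$

Every summand is at least $-y^2/2$. This is clear if $y'\le b$. Otherwise, let $z=1-b/y'\in(0,1)$. Then $h(y'/b)=\sum_{i\ge2}(1-1/i)z^i\ge z^2/2$, so the summand is at least $z^2/2-y'z\ge-y'^2/2$.

Let $R=\sqrt D/\log D$, which exceeds $e$ for large $D$, and let $S=\{j:b_j>Ry_j\}$. Summands with $j\in S$ are at least $\log R-1$. Hence

$$
|S|(\log R-1)\le\tfrac12\|\mathbf y\|_2^2+\log\big(4+\tfrac95\|\mathbf y\|_2^2\big).
$$

If $S$ is nonempty, this forces $\|\mathbf y\|_2\to\infty$ uniformly as $D\to\infty$, so the last term is of lower order. Whether or not $S$ is empty, we conclude that $|S|\log D\le(1+o(1))\|\mathbf y\|_2^2$.

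Finally, $u_j\le1$ on $S$, and $u_j\le2b_j\le2Ry_j$ outside $S$. Hölder's inequality gives $\|\mathbf y\|_2\le\sqrt D\,\|\mathbf y\|_p$. Thus

$$
\|\mathbf u\|_p\le|S|^{1/2}+2R\|\mathbf y\|_p\le(1+o(1))\sqrt{D/\log D}\ \|\mathbf y\|_p.\qquad∎
$$

### B.3 Proof of Theorem 3

**Proof.** Scale so that $\lambda_1=1$. Let $W=\sum_{j\ge2}\lambda_j(Z_j^2-1)$, which has variance $\sigma_d^2=2\sum_{j\ge2}\lambda_j^2$. The Euclidean acceptance event has the form $B=\{Z_1^2+W\le a\}$. With $\nu_1=\mathbb E[Z_1^2\mid B]$,

$$
\nu_1-\nu^*\le\operatorname{Reg}(\mathbf I_d)\le\max(\nu_1-\nu^*,\lambda_2)\le1. \tag{15}
$$

We record two facts about sequences of spectra.

(a) Suppose $\lambda_2\to0$ and $\sigma_d\to\sigma\in(0,\infty)$. By Lyapunov's theorem, $W$ converges in law to $\sigma Z'$. The distribution function of $Z_1^2+\sigma Z'$ is continuous and strictly increasing, so $a\to a_\sigma$. Conditioning on $Z_1$ and applying dominated convergence gives $\nu_1\to\nu^{(\sigma)}$.

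(b) Let $B^*=\{Z_1^2\le q_\alpha\}$. The bathtub principle for $Z_1^2+W$ and the Cauchy–Schwarz inequality give

$$
\alpha(\nu_1-\nu^*)\le\mathbb E[W(\mathbb 1_{B^*}-\mathbb 1_B)]\le\sigma_d\,\mathbb P(B\triangle B^*)^{1/2}.
$$

If $\sigma_d\to0$, then $a\to q_\alpha$ and $\mathbb P(B\triangle B^*)\to0$, so $\nu_1-\nu^*=o(\sigma_d)$.

The inequality in (b), with $\sigma Z'$ in place of $W$, shows that $L_\alpha<\infty$. The equality case of the bathtub principle shows that $\nu^{(\sigma)}>\nu^*$, so $L_\alpha>0$.

*The lower bound.* Fix $\sigma>0$ and take $\lambda_2=\dots=\lambda_d=\sigma/\sqrt{2(d-1)}$. Up to scale, this is the spectrum of an equicorrelation matrix with correlation $(1+o(1))\sqrt2/(\sigma\sqrt d)$. The rule $\mathbb 1_{B^*}$ has regret $\lambda_2(1-\nu^*)$. By (15) and (a),

$$
\liminf_{d\to\infty}\frac{\operatorname{Reg}(\mathbf I_d)}{\sqrt d\,\operatorname{Reg}^*}\ge\frac{\sqrt2\,(\nu^{(\sigma)}-\nu^*)}{\sigma(1-\nu^*)}.
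$$

Now take the supremum over $\sigma$.

*The upper bound.* Let $v_k$ be the conditional mean of $Z_1^2$ given that $\sum_{j\le k}Z_j^2$ is below its $\alpha$-quantile. The bathtub principle gives $v_k>\nu^*$ for $k\ge2$. The Cauchy–Schwarz inequality gives $|v_k-1|\le\sqrt{2/(k\alpha)}$.

Every $\varphi\in\Phi_\alpha$ satisfies $\sum_{j\le k}\nu_j(\varphi)\ge kv_k$, again by the bathtub principle. Taking $\boldsymbol\beta=\boldsymbol\gamma_j$ for an index $j\le k$ with $\nu_j(\varphi)\ge v_k$ shows that

$$
\operatorname{Reg}^*\ge\lambda_k(v_k-\nu^*). \tag{16}
$$

For each fixed $k\ge2$, it follows that

$$
\sigma_d^2\le2(\operatorname{Reg}^*)^2\Big\{\frac k{(v_2-\nu^*)^2}+\frac d{(v_k-\nu^*)^2}\Big\}.
$$

Letting $d\to\infty$ and then $k\to\infty$, we obtain, uniformly in $\boldsymbol\Sigma$,

$$
\sigma_d\le(1+o(1))\frac{\sqrt{2d}}{1-\nu^*}\operatorname{Reg}^*. \tag{17}
$$

Suppose that $\operatorname{Reg}(\mathbf I_d)/(\sqrt d\operatorname{Reg}^*)\ge L>L_\alpha$ along some sequence with $d\to\infty$. By (15), $\operatorname{Reg}^*\to0$. By (16), $\lambda_2=O(\operatorname{Reg}^*)$. Hence $\lambda_2\to0$, and eventually $\operatorname{Reg}(\mathbf I_d)=\nu_1-\nu^*$. Then (17) gives

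$$
L\le\frac{\sqrt2}{1-\nu^*}\liminf\frac{\nu_1-\nu^*}{\sigma_d}.
$$

Pass to a subsequence with $\sigma_d\to\sigma\in[0,\infty]$. The right side is zero if $\sigma=\infty$, and it is zero by (b) if $\sigma=0$. Otherwise it is at most $L_\alpha$ by (a). Each case is a contradiction. ∎

### B.4 Proof of Theorem 4

**Proof.** Let $K$ be the supremum in the theorem, and assume that it is finite. If $f(\lambda_j)=0$ for an eigenvalue of some correlation matrix, then $\|\mathbf C_{f(\boldsymbol\Sigma)}\|_\infty\ge\lambda_j$ for all $\alpha$, whereas $\mathbf C_{\mathbf I}\to\mathbf 0$ as $\alpha\to0$. So $f$ is positive on every such spectrum.

Comparing with $\mathbf C_{\mathbf I}$ through (2) now gives $\{\prod_jf(\lambda_j)\}^{1/d}\le K\min_jf(\lambda_j)$. Consequently,

$$
\max_jf(\lambda_j)\le K^d\min_jf(\lambda_j). \tag{18}
$$

Applying (18) to the spectra $(2-v,1,\dots,1,v)$ shows that $f$ is bounded away from zero and infinity on $(0,1]$. We can therefore choose a subsequence $(t_i)$ of $(1/i!)$ along which $f$ has a positive finite limit. Then $t_{i+1}/t_i\to0$ and $f(t_i)/f(t_{i+1})\to1$.

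Consider a correlation matrix with spectrum

$$
(\lambda_1,\dots,\lambda_d)=\big(d-t_i-(d-2)t_{i+1},\ t_i,\ t_{i+1},\dots,t_{i+1}\big).
$$

Let $s=\sqrt{2\log d/(d-2)}$. Rescale the variances to $\tilde\lambda_j=s\lambda_j/t_{i+1}$ and the weights to $w_j=f(\lambda_j)/f(t_{i+1})$. Set $x_j=w_j\tilde\lambda_j$ and $\alpha=\alpha(\mathbf x)$. The acceptance event of $f(\boldsymbol\Sigma)$ is then $B_{\mathbf x}$.

Let $i\to\infty$ with $d$ fixed. Then $w_2\to1$, and $w_1\in[K^{-d},K^d]$ by (18). Also, $\tilde\lambda_1,\tilde\lambda_2,x_1,x_2\to\infty$, while $x_j=s$ for $j\ge3$. In the new units, the eigenvalues of $\mathbf C_{f(\boldsymbol\Sigma)}$ are $u_j/w_j$. So (3) gives

$$
\|\mathbf C_{f(\boldsymbol\Sigma)}\|_\infty\ge(1-o(1))\max(1,w_1^{-1}).
$$

Moreover, (8) gives

$$
\alpha(\tilde\lambda_1\tilde\lambda_2)^{1/2}\le e^2(w_1w_2)^{-1/2}e^{-(d-2)H(s)/2}. \tag{19}
$$

Let $\varphi\in\Phi_\alpha$ accept when the first two principal components lie in a disc centered at the origin. Their joint density is $(1+o(1))/\{2\pi(\tilde\lambda_1\tilde\lambda_2)^{1/2}\}$, uniformly on bounded sets, and the right side of (19) is bounded. The disc therefore has squared radius $(2+o(1))\alpha(\tilde\lambda_1\tilde\lambda_2)^{1/2}$. Each of the two conditional variances is asymptotically one quarter of this. The other variances equal $s$, so

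$$
\|\mathbf C_\varphi\|_\infty\le\max\Big\{s,\ \big(\tfrac{e^2}2+o(1)\big)w_1^{-1/2}e^{-(d-2)H(s)/2}\Big\}.
$$

As $d\to\infty$, $e^{-(d-2)H(s)/2}$ is asymptotic to $d^{-1/2}=o(s)$. Choose $d_0\ge3$ such that $e^2e^{-(d-2)H(s)/2}\le s$ for all $d\ge d_0$. For these $d$ and large $i$, we have $\|\mathbf C_\varphi\|_\infty\le s\max(1,w_1^{-1/2})$. Letting $i\to\infty$ gives $K\ge1/s$. ∎

### B.5 Proof of Theorem 5

**Proof.** Let $\theta\in(0,\lambda_1)$ solve $\sum_j\log_+(\lambda_j/\theta)=2\log(1/\alpha)$, and let $z_j=\min(\lambda_j,\theta)$.

*Step 1: a lower bound for every rule.* This step is a version of the reverse water-filling bound in Gaussian rate-distortion theory (Cover and Thomas, 2006). Let $c_j=\lambda_j\nu_j(\varphi)$. Apply the lower bound in Lemma 1(3) with $x_j=1/\nu_j(\varphi)$ for $j\le m$, and $x_j=0$ otherwise. This gives $2\log(1/\alpha)+m\ge\sum_{j\le m}\log\{1/\nu_j(\varphi)\}$, or equivalently

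$$
\prod_{j\le m}(ec_j)\ge\alpha^2\prod_{j\le m}\lambda_j.
$$

Let $k$ be the number of eigenvalues exceeding $\theta$. For $m\ge k$, the right side equals $\prod_{j\le m}z_j$. For $m<k$, the inequality at $k$ shows that the $m$ largest of $ec_1,\dots,ec_k$ have product at least $\theta^m=\prod_{j\le m}z_j$.

Thus $\mathbf z$ is weakly log-majorized by $e\mathbf c$, and hence weakly majorized by it. Fan's dominance theorem (Bhatia, 1997) and (1) give $\|\operatorname{diag}(\mathbf z)\|\le e\|\mathbf C_\varphi\|$.

*Step 2: an upper bound for rank weights.* Scale $\boldsymbol\Sigma$ so that the acceptance event of $\mathbf A_{\rm rk}$ is $B_{\mathbf x}$ with $x_j=\lambda_j/j$. By (3), the eigenvalues of $\mathbf C_{\mathbf A_{\rm rk}}$ are $\mu_j=ju_j\le\min(\lambda_j,j)$.

Let $\mu=\mu_i$ be the largest of these, and let $m=\lceil\mu\rceil$. Then $m\le i$, so $\lambda_j\ge\lambda_i\ge\mu$ for $j\le m$.

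The function $J$ is increasing and satisfies $sJ'(s)\le1$, so $J(cs)\le J(s)+\log_+c$ for all $c>0$. Also, $J(s)\le s^2$ for $s\le1$. Hence

$$
J(\lambda_j/j)-\log_+(4\lambda_j/\mu)\le\begin{cases}J(m/j)-\log4,&j\le m,\\ m^2/(16j^2),&j>m.\end{cases}
$$

We have $\sum_{j\le m}J(m/j)\le m\int_0^1J(1/v)\,dv=m(2-\log2)$ and $\sum_{j>m}m^2/(16j^2)\le m/16$. Since $2+\frac1{16}<3\log2$, inequality (8) gives

$$
2\log(1/\alpha)<\sum_j\log_+(4\lambda_j/\mu).
$$

By the definition of $\theta$, this means $\mu<4\theta$. Thus $\mu_j\le4z_j$ for all $j$, and Step 1 proves the first claim.

*Step 3: regret.* If $d=1$, the regret of $\mathbf A_{\rm rk}$ is zero, so assume $d\ge2$. Keep the scaling of Step 2 and let $\delta=u_1-x_1\nu^*\in[0,1]$. Comparing $B_{\mathbf x}$ with $\{Z_1^2\le q_\alpha\}$ by the bathtub principle gives

$$
\delta\le\sum_{j\ge2}(x_j-u_j)\le\sum_{j\ge2}x_j^2\le\lambda_2^2.
$$

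Hence $\delta\le\sqrt\delta\le\lambda_2$. The other eigenvalues of $\mathbf C_{\mathbf A_{\rm rk}}-\nu^*\boldsymbol\Sigma$ are also at most $\lambda_2$. For every $\varphi\in\Phi_\alpha$, we conclude that

$$
\operatorname{Reg}(\mathbf A_{\rm rk})\le\min\{\lambda_2,\ 4e\|\mathbf C_\varphi\|_\infty\}. \tag{20}
$$

We need two further estimates. First, $\nu^*\le q_\alpha/3$, because the normal density decreases away from zero. The function $\sqrt{q_\alpha}$ is convex in $\alpha$ and vanishes at zero, and $q_{1/2}<0.455$. For $\alpha\le1/2$, this gives $\nu^*\le0.61\alpha^2\le0.1525$.

Second, the accepted pair $(Z_1,Z_2)$ has density at most $1/(2\pi\alpha)$. An area-preserving rescaling of the axes makes both second moments equal to $\{\nu_1(\varphi)\nu_2(\varphi)\}^{1/2}$. Among densities with this bound, the uniform law on the centered disc of area $2\pi\alpha$ has the smallest mean squared length, namely $\alpha$. Thus $\nu_1(\varphi)\nu_2(\varphi)\ge\alpha^2/4$.

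If $\nu_2(\varphi)\ge1/4$, then $\operatorname{Reg}(\varphi)\ge\lambda_2(1/4-\nu^*)\ge\lambda_2/11$. Otherwise, $\nu_1(\varphi)\ge\alpha^2$, so $\lambda_1\nu^*\le0.61\|\mathbf C_\varphi\|_\infty$, and

$$
\operatorname{Reg}(\varphi)\ge\|\mathbf C_\varphi\|_\infty-\lambda_1\nu^*\ge0.39\|\mathbf C_\varphi\|_\infty.
$$

Since $4e/0.39<28$, inequality (20) gives $\operatorname{Reg}(\mathbf A_{\rm rk})\le28\operatorname{Reg}(\varphi)$ in both cases. ∎
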